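# A Short Proof of the RepLoRA Convergence Rates via Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truong et al. (2025) model low-rank adaptation (LoRA) as a mixture of experts. They state that, once the query and value updates are shared, least squares recovers them at the rate $\sqrt{\log n/n}$ in Voronoi loss. We give a short proof based on moments, which treats linear and non-linear reparameterization together and improves the rate to $n^{-1/2}$. The statement itself needs correction, because part of the loss is not identifiable in rank two or more. For the identity key matrix, the case treated by the original proof, we bound the entire loss in rank one and a corrected loss in every rank. In rank one we also cover almost every key matrix.

## 1. Introduction

LoRA (Hu et al., 2022) fine-tunes a pre-trained model by adding low-rank updates to frozen matrices. Truong et al. (2025), cited below as [T], study its sample complexity in a mixture of experts (MoE) regression model. Their Theorem 5.1 is a lower bound for unrelated query and value updates. Their main results, Theorems 5.2 and 5.3, give polynomial rates when the two updates share a linear or a non-linear reparameterization.

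The argument in [T] bounds the parameter loss by the prediction error. It has a local part, using Taylor expansion and Fatou's lemma, and a global part, using identifiability. It is run once for each reparameterization and is combined with a general theorem on maximum likelihood.

We use a more direct consequence of sharing. With identity key matrix, an update $Z$ contributes $Zx$ to the expert and $x^\top Zx$ to the gate. Multiplying the expert by $x^\top$ therefore produces the gate. This lets us read the moments of the mixing measure off the regression function one at a time. Two kinds of test polynomial then convert the moments into a Voronoi loss.

**Scope.** The printed upper bounds need three repairs, so we do not prove them word for word.

1. They omit a normalization of the weights and a non-degeneracy condition on the inputs (Section 3).
2. Even with these, Theorem 5.2 of [T] is false for rank $r\ge2$ and for singular key matrices (Proposition 4.4).
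3. Theorem 5.3 of [T] has a hypothesis that no activation satisfies. We replace it by one that can be met (Section 4.2.2).

**Contributions.** **(i)** We prove one inequality, valid in every rank, that yields both corrected upper bounds without the logarithm. The proof uses only textbook analysis. **(ii)** We show by counterexample why the correction is needed. **(iii)** We strengthen the lower bound from $n^{-1/2}$ to a constant. **(iv)** In rank one, we give a separate extension to key matrices other than the identity.

**Organization.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results and Section 5 concludes. Appendix A contains the proofs, and Appendix B the extension.

**Notation.** Norms are Euclidean or Frobenius, and $S_Z:=(Z+Z^\top)/2$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the model, the true measure, and any point or polynomial that has been fixed. They never depend on the fitted measure or on $n$.

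## 2. Related Works

**Mixture of experts and LoRA.** Voronoi losses are due to Manole and Ho (2022). Nguyen et al. (2024) study least squares for softmax gates, and Akbarian et al. (2024) for quadratic gates. The comparison made in [T] has been carried over to other adapters (arXiv:2510.04295, arXiv:2510.04331). We know of no other proof of the theorems of [T]. Zhang and Zhang (2026) show that exact symmetries defeat Voronoi inequalities in two other softmax models. Our counterexample is of the same kind but uses a different symmetry.

**Moment methods.** Testing a mixing measure against a squared polynomial is classical (Lindsay, 1989). Wu and Yang (2020) compare mixing measures by Hermite interpolation and control high moments by low ones. Doss et al. (2023) use one-dimensional projections. The relation between expert and gate that we exploit is a form of Tweedie's formula (Efron, 2011). Lemma A.1 is a qualitative relative of Turán's lemma for exponential sums (Nazarov, 1993).

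**Rates without logarithms.** Gassiat and van Handel (2014) describe mixtures locally by the mass and first two moments near each true atom, and study normalized differences of densities. Rynkiewicz (2013) uses normalized differences in regression. Closest to us in method are Zhang and Volgushev (2026), who combine normalized differences with moments for Gaussian and Poisson mixtures. Our part is to reduce the softmax model to such moment estimates and to identify the role of the rank.

## 3. Preliminaries

**Problem setup.** We observe i.i.d. pairs $(X_i,Y_i)\in\mathbb R^d\times\mathbb R^d$ with $Y_i=f_{G_*}(X_i)+\xi_i$. The law $\mu$ of $X_i$ has bounded support, and $\xi_i\mid X_i\sim\mathcal N(0,\nu^2I)$. For a mixing measure $G=\sum_iw_i\delta_{\theta_i}$ with $w_i=e^{c_i}$,
$$
f_G(x)=\frac{\sum_iw_i\exp\big(x^\top(M_Q+Z_{Q,i})M_Kx\big)\,(M_V+Z_{V,i})x}{\sum_iw_i\exp\big(x^\top(M_Q+Z_{Q,i})M_Kx\big)},
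$$
where $M_Q,M_K,M_V$ are known. The updates are products of a $d\times r$ and an $r\times d$ matrix, with $r\le d$. There are three settings.

- *No reparameterization:* $\theta=(B_Q,A_Q,B_V,A_V)$, with $Z_Q=B_QA_Q$ and $Z_V=B_VA_V$.
- *Linear:* $\theta=Z_Q=Z_V=W_2BW_1A$.
- *Non-linear:* $\theta=(W_2B,W_1A)$ and $Z_Q=Z_V=Z(\theta):=\sigma_2(W_2B)\sigma_1(W_1A)$, with continuous activations.

The parameters, including $c_i$, range over a compact set $\Theta$. Let $\mathcal G_\ell$ be the class of measures with at most $\ell$ atoms. The truth $G_*=\sum_jw_j^*\delta_{\theta_j^*}\in\mathcal G_L$ has $L$ distinct atoms. The estimator $\widehat G_n$ is any minimizer of $\sum_i\|Y_i-f_G(X_i)\|^2$ over $\mathcal G_{L'}$, where $L'>L$.

**Voronoi loss.** Assign each atom of $G$ to a nearest true atom, giving cells $\mathcal V_1,\dots,\mathcal V_L$. Up to equivalence of norms, the losses of [T] are
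$$
\sum_{j=1}^L\Big(\Big|\sum_{i\in\mathcal V_j}w_i-w_j^*\Big|+\sum_{i\in\mathcal V_j}w_i\|\theta_i-\theta_j^*\|^{s_j}\Big).
$$
Taking every $s_j=s$ gives $\mathcal D_{1,s}$ in the first setting. Taking $s_j=\min(|\mathcal V_j|,2)$ gives $\mathcal D_2$ in the linear setting and $\mathcal D_3$ in the non-linear one.

**Standing conventions.** We add two conditions that [T] leaves unstated.

- **(C1)** Mixing measures are rescaled to total mass one before a loss is evaluated.
- **(C2)** No nonzero entire function vanishes $\mu$-almost everywhere. This holds, for example, if $\mu$ has a density.

Conditions of this kind are unavoidable. Shifting all $c_i$ by a constant does not change $f_G$, and under $\mu=\delta_0$ the data carry no information. By compactness, the rescaled weights are bounded below.

**Shared updates and moments.** In both shared settings, regard $G$ as a measure on the compact set $\mathcal Z$ of admissible updates. Call $q_Z(x):=x^\top ZM_Kx$ the *gate* of $Z$. The matrix $M_Q$ cancels, leaving
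$$
f_G(x)=M_Vx+\frac{N_G(x)}{D_G(x)},\qquad D_G(x):=\int e^{q_Z(x)}dG,\qquad N_G(x):=\int e^{q_Z(x)}Zx\,dG.
$$
Thus $D_G$ and $N_G$ generate the moments $\int q_Z(x)^k\,dG$ and $\int q_Z(x)^kZx\,dG$.

## 4. Theoretical Analysis: With and Without Reparameterization

### 4.1. Without Reparameterization: A Constant Lower Bound

Two experts with the same gate enter $f_G$ only through their weighted average. Without sharing, this already prevents estimation.

**Theorem 4.1.** *In the setting without reparameterization, let $\Theta$ have nonempty interior. For every $s\ge1$ there is $c_0>0$ such that, for all $n$ and every estimator $G_n$,*
$$
\sup_{G\in\mathcal G_{L'}\setminus\mathcal G_{L-1}}\mathbb E_{f_G}\,\mathcal D_{1,s}(G_n,G)\ge c_0 .
$$

The proof is in Appendix A.1. This implies the bound $n^{-1/2}$ of [T, Theorem 5.1], whose proof also needs room in $\Theta$ to perturb an atom.

### 4.2. With Reparameterization: Parametric Rates

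When $M_K=I$, the gate of $Z$ determines $S_Z$ and nothing more. We therefore form cells from the symmetric parts. Let $T_1,\dots,T_J$ be the distinct matrices among the $S_{Z_j^*}$. Partition $\mathcal Z$ into $U_1,\dots,U_J$ according to a nearest $T_j$ to $S_Z$, and put
$$
\mathcal D_0(G,G_*):=\sum_{j=1}^J\Big(\big|(G-G_*)(U_j)\big|+\Big\|\int_{U_j}Z\,d(G-G_*)\Big\|+\int_{U_j}\|S_Z-T_j\|^2dG\Big).
$$

**Theorem 4.2.** *In either shared setting, and in every rank:*

*(i) for every $M_K$, $\ \|f_{\widehat G_n}-f_{G_*}\|_{L^2(\mu)}=O_P(n^{-1/2})$;*

*(ii) for $M_K=I$ and all $G\in\mathcal G_{L'}$, $\ \mathcal D_0(G,G_*)\lesssim\|f_G-f_{G_*}\|_{L^2(\mu)}$.*

The proof is in Appendix A.2. When $M_K=I$ and the true gates are distinct, the theorem gives the following rates.

- The mass and the mean of each cell converge at the rate $n^{-1/2}$. So does any update that is alone in its cell.
- In a cell with several updates, the symmetric parts converge at the rate $n^{-1/4}$.

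Of the quantities measured by $\mathcal D_2$, this omits only the spread of the skew-symmetric parts within a cell.

#### 4.2.1. Linear Reparameterization

In the following cases that spread is controlled too, and we recover the original loss.

**Theorem 4.3.** *We have $\mathcal D_2(\widehat G_n,G_*)=O_P(n^{-1/2})$ in each of these cases:*

*(a) $M_K=I$ and $r=1$;*

*(b) $M_K=I$, $r$ is arbitrary, and $\|Z-Z_j^*\|\lesssim\|S_Z-S_{Z_j^*}\|$ for all $Z\in\mathcal Z$ and all $j$;*

*(c) $M_K$ has no eigenvalue with zero real part, $r=1$, and the true updates are nonzero with distinct gates.*

Cases (a) and (b) are proved in Appendix A.3, and case (c) in Appendix B. Case (a) places no condition on $G_*$. Case (b) includes symmetric updates and upper triangular updates.

The proofs in [T] set $M_K=I$ and describe this as no loss of generality. The next result, proved in Appendix A.4, shows that both the rank and the key matrix matter.

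**Proposition 4.4.** *In the linear setting, suppose the admissible triples $(c,W_2B,W_1A)$ contain a nonempty open set.*

*(i) Let $L\ge2$. If $r\ge2$, or if $M_K$ is singular, there are two measures with $L$ atoms such that no estimator is $\mathcal D_2$-consistent at both.*

*(ii) Let $d=2$, $r=1$, $L=1$, $L'=3$, and let $M_K$ be the rotation by $\pi/2$. Then the inequality $\mathcal D_2(G,G_*)\lesssim\|f_G-f_{G_*}\|_{L^2(\mu)}$ fails for some $G_*$.*

#### 4.2.2. Non-Linear Reparameterization

Assumption (A.3) of [T] requires the linear independence of a family that contains both the coordinates of $x$ and $x^\top\sigma_2(B_j)$. The latter is a combination of the former, so the printed Theorem 5.3 is vacuous. We replace its assumptions (A.1)–(A.3) by a Lipschitz form of the injectivity assumption (A.1):
$$
\|\theta-\theta_j^*\|\lesssim\|Z(\theta)-Z(\theta_j^*)\|\qquad\text{for all admissible }\theta\text{ and all }j.\tag{1}
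$$

**Theorem 4.5.** *Under (1), $\mathcal D_3(\widehat G_n,G_*)=O_P(n^{-1/2})$ in each of the cases (a)–(c).*

The proof is in Appendix A.3. Condition (1) holds, for instance, when $r=1$, the activations are sigmoids, and one entry of $W_2B$ is fixed. One row of $Z(\theta)$ then gives $W_1A$, and one column gives $W_2B$, by maps that are Lipschitz on compact sets.

Locally, (1) is also needed to bound $\mathcal D_3$ by the prediction error. Moving $\theta_j^*$ to a nearby $\theta$ costs $w_j^*\|\theta-\theta_j^*\|$ in loss, but changes $f_{G_*}$ only by $O(\|Z(\theta)-Z(\theta_j^*)\|)$.

## 5. Conclusion

Sharing the query and value updates turns the regression problem into a moment problem. This gives a short proof of the rates of [T] in corrected form, with no logarithm. For $M_K\neq I$, we have not determined the parameter rates outside case (c).

## A. Proofs of Theoretical Results

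### A.1. Proof of Theorem 4.1

Take an interior point $(c,\theta)$ of $\Theta$ and a direction $E\ne0$ that changes only $B_V$. Let
$$
G_t=e^c(\delta_{\theta+tE}+\delta_{\theta-tE})+G^\circ,\tag{2}
$$
where $G^\circ$ has $L-1$ other atoms. The two displayed atoms have the same gate, and $Z_V$ is linear in $B_V$. Hence the law of the data does not depend on $t$.

Fix small $0<t<t'$. Convergence in Voronoi loss implies weak convergence, and $G_t\ne G_{t'}$. So there is $c_0>0$ with $\mathcal D_{1,s}(G,G_t)+\mathcal D_{1,s}(G,G_{t'})\ge2c_0$ for all $G$. Put $G=G_n$ and take expectations. ∎

### A.2. Proof of Theorem 4.2

Write $\varepsilon:=\|f_G-f_{G_*}\|_{L^2(\mu)}$. Clearing denominators gives
$$
H_G:=D_GD_{G_*}(f_G-f_{G_*})=N_GD_{G_*}-N_{G_*}D_G=\sum_{k\ge0}\frac{h_k}{k!},
$$
where
$$
h_k(x)=\iint\big(q_Z(x)+q_{Z'}(x)\big)^k(Z-Z')x\,dG(Z)\,dG_*(Z')\tag{3}
$$
is homogeneous of degree $2k+1$.

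**Lemma A.1.** *On every bounded set, each partial derivative of $H_G$, of any fixed order, is $O(\varepsilon)$. In particular, so is each $h_k$.*

*Proof.* We have $H_G(x)=\sum_{a=1}^me^{\lambda_a(x)}C_ax$ with $m=LL'$. Here the $C_a$ are matrices, possibly zero, and the $\lambda_a$ lie in a fixed compact set $\Lambda$ of quadratic forms. Define forms $e_s$ of degree $2s$ by $\prod_a(t-\lambda_a)=t^m-\sum_{s=1}^me_st^{m-s}$. Since $h_k=\sum_a\lambda_a^kC_ax$,
$$
h_k=\sum_{s=1}^me_sh_{k-s}\qquad(k\ge m).\tag{4}
$$

Now take any $\lambda\in\Lambda^m$ and any tuple $h=(h_0,\dots,h_{m-1})$ of homogeneous polynomial maps of degrees $1,3,\dots,2m-1$. Such tuples form a finite-dimensional space, on which we fix a norm. Extend $h$ by (4) and set $F_{\lambda,h}:=\sum_kh_k/k!$.

On any ball of $\mathbb C^d$, induction gives $\|h_k(z)\|\le C^{k+1}\|h\|$. So $F_{\lambda,h}$ is entire, linear in $h$, jointly continuous in $(\lambda,h,z)$, and $O(\|h\|)$ on the ball. It is nonzero when $h\ne0$, because its terms have different degrees. By (C2) and compactness, $\|F_{\lambda,h}\|_{L^2(\mu)}$ has a positive minimum on $\Lambda^m\times\{\|h\|=1\}$.

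Apply this to $H_G=F_{\lambda,h}$. On the complex ball,
$$
\|H_G(z)\|\lesssim\|h\|\lesssim\|H_G\|_{L^2(\mu)}\lesssim\varepsilon .
$$
Cauchy's estimates give the bounds on derivatives. ∎

**Proof of (i).** For $\varepsilon>0$, let $u:=(f_G-f_{G_*})/\varepsilon=H_G/(\varepsilon D_GD_{G_*})$. On bounded real sets, $D_GD_{G_*}$ is bounded below and has bounded derivatives. By Lemma A.1, each derivative of $u$ and of $\|u\|^2$ is bounded there, uniformly in $G$.

Multiply $u$ and $\|u\|^2$ by a fixed smooth cutoff that equals one on the support of $\mu$ and is supported inside a cube. Expand both in the Fourier characters $\phi_k$, $k\in\mathbb Z^d$, of that cube. Integration by parts bounds the coefficients by the summable sequence $\gamma_k=C(1+\|k\|)^{-d-1}$. As $\int\|u\|^2d\mu=1$, we get, for all $G$ at once,
$$
\Big|\frac1n\sum_i\xi_i^\top u(X_i)\Big|\le R_n:=\sum_k\gamma_k\Big\|\frac1n\sum_i\phi_k(X_i)\xi_i\Big\|,
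$$
$$
\Big|\frac1n\sum_i\|u(X_i)\|^2-1\Big|\le R_n':=\sum_k\gamma_k\Big|\frac1n\sum_i\phi_k(X_i)-\int\phi_k\,d\mu\Big|.
$$
Each average on the right is centered, with second moment $O(1/n)$ uniformly in $k$. Hence $\mathbb ER_n+\mathbb ER_n'\lesssim n^{-1/2}$.

For $G=\widehat G_n$, minimality gives $\sum_i\|\xi_i-\varepsilon u(X_i)\|^2\le\sum_i\|\xi_i\|^2$. Expanding yields $\varepsilon(1-R_n')\le2R_n$, so $\varepsilon=O_P(n^{-1/2})$. ∎

**Proof of (ii).** Let $\eta:=G-G_*$ and $\|x\|\le1$. Abbreviate $q=x^\top Zx$ and $t_j=x^\top T_jx$.

**Step 1 - Moments.** Put $a_k=\int q^kd\eta$ and $b_k=\int q^kZx\,d\eta$. Let $a_k^*,b_k^*$ be the same integrals against $G_*$. Comparing degrees in $H_G=(N_G-N_{G_*})D_{G_*}-(D_G-D_{G_*})N_{G_*}$ gives
$$
h_k=\sum_{l=0}^k\binom kl\big(a_{k-l}^*\,b_l-a_l\,b_{k-l}^*\big).
$$
The coefficient of $b_k$ is $a_0^*=1$, and $h_k=O(\varepsilon)$. Moreover, (C1) and sharing give
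$$
a_0=0,\qquad a_{k+1}=x^\top b_k .
$$
By induction in the order $a_0,b_0,a_1,b_1,\dots$, each of these is $O(\varepsilon)$, uniformly in $x$. Thus, for polynomials $p$ of bounded degree and bounded coefficients,
$$
\int p(q)\,d\eta=O(\varepsilon),\qquad\int p(q)\,Zx\,d\eta=O(\varepsilon).\tag{5}
$$

**Step 2 - Spread of each cell.** Take $p(t)=\prod_j(t-t_j)^2$. Then $p(q)$ vanishes at the true atoms, so
$$
\int\prod_j\big(x^\top(S_Z-T_j)x\big)^2dG\lesssim\varepsilon .
$$
Integrate over $\|x\|\le1$. For symmetric matrices $P_j$,
$$
\int_{\|x\|\le1}\prod_j(x^\top P_jx)^2dx\gtrsim\prod_j\|P_j\|^2 .
$$
This follows by homogeneity and compactness, since a product of nonzero polynomials is nonzero. On $U_j$ we have $\|S_Z-T_k\|\ge\frac12\|T_j-T_k\|$ for $k\neq j$. Therefore
$$
\sum_j\int_{U_j}\|S_Z-T_j\|^2dG\lesssim\varepsilon.\tag{6}
$$

**Step 3 - Mass and mean of each cell.** Fix $x$ in the dense open subset of the ball on which $t_1,\dots,t_J$ are distinct. Fix also $j$ and $s\in\{0,1\}$. By Hermite interpolation, choose $p$ that agrees with $(t-t_j)^s$ to first order at $t_j$ and has double zeros at the other $t_k$. On each $U_k$,
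$$
\big|p(q)-\mathbf 1_{U_j}(Z)(q-t_j)^s\big|\lesssim\|S_Z-T_k\|^2 .
$$
This error vanishes at the true atoms, so (5) and (6) give
$$
\int_{U_j}(q-t_j)^sd\eta=O(\varepsilon),\qquad\int_{U_j}(q-t_j)^sZx\,d\eta=O(\varepsilon).\tag{7}
$$
Take $s=0$ and let $x$ run over a basis chosen from that open set. Together with (6), this proves $\mathcal D_0\lesssim\varepsilon$. ∎

### A.3. Proof of Theorems 4.3 and 4.5

By Theorem 4.2(i), it suffices to bound the losses by $O(\varepsilon)$ when $\varepsilon$ is small. We will partition the fitted atoms into sets $V_1,\dots,V_L$ such that
$$
\rho:=\sum_j\Big(|G(V_j)-w_j^*|+\Big\|\int_{V_j}(Z-Z_j^*)\,dG\Big\|+\int_{V_j}\|Z-Z_j^*\|^2dG\Big)\lesssim\varepsilon.\tag{8}
$$

This proves both theorems. The weights are bounded below, so every atom in $V_j$ is within $O(\sqrt\varepsilon)$ of $Z_j^*$. Hence the $V_j$ are the Voronoi cells, and $\mathcal D_2\le\rho$. In the non-linear setting, (1) makes the $Z_j^*$ distinct and shows that the $V_j$ are also the Voronoi cells for $\theta$. It then gives $\mathcal D_3\lesssim\rho$.

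**Case (b).** The hypothesis makes the true gates distinct. With $V_j=U_j$, (8) is immediate from Theorem 4.2(ii).

**Case (a).** Consider one cell $U$ of Theorem 4.2, with center $T$.

*Suppose $U$ contains one true atom $Z^*$.* Take $U$ as its cell and put $\Delta=Z-Z^*$. Theorem 4.2(ii) bounds the first two terms of (8).

The quadratic form $Q(Z)=(\operatorname{tr}Z)^2-\operatorname{tr}(Z^2)$ vanishes on matrices of rank at most one. Expanding $Q(Z^*+\Delta)=Q(Z^*)=0$ gives $Q(\Delta)=\ell(\Delta)$, where $\ell$ is a linear form depending only on $Z^*$. Consequently,
$$
\|\Delta\|^2=2\|S_\Delta\|^2-\operatorname{tr}(\Delta^2)\le2\|S_\Delta\|^2+\ell(\Delta).\tag{9}
$$
Integrating over $U$ bounds the third term.

*Suppose several true atoms share the gate $T$.* Write $Z=uv^\top=S+K$, with $S$ symmetric and $K$ skew-symmetric. Direct expansion gives
$$
K_{kl}K_{k'l'}=S_{kl'}S_{lk'}-S_{kk'}S_{ll'} .
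$$
So $S$ determines $K$ up to sign, and there are exactly two such atoms, $Z_\pm^*=T\pm K^*$. Choose $k,l$ with $K^*_{kl}>0$. Solving first for $|K_{kl}|$ and then for the other entries shows that $Z=S\pm\kappa(S)$ when $S$ is near $T$, with $\kappa$ smooth and $\kappa(T)=K^*$.

By (6), this applies to every fitted atom in $U$. The sign splits these atoms into sets $V_\pm$, on which $\|Z-Z_\pm^*\|\lesssim\|S-T\|$. This bounds the third term of (8).

Put $P_\pm=\int_{V_\pm}(S-T)\,dG$. By (6) and (7) with $s=1$,
$$
\sum_\pm x^\top P_\pm x=O(\varepsilon),\qquad\sum_\pm(x^\top P_\pm x)\,Z_\pm^*x=O(\varepsilon).
$$
Hence $x^\top P_\pm x=O(\varepsilon)$ for each $x$ in Step 3 with $K^*x\ne0$. Finitely many such $x$ determine a symmetric matrix, so $P_\pm=O(\varepsilon)$. Linearizing $\kappa$ at $T$ and using (6) now bounds the second term of (8).

Finally, let $\alpha_\pm=G(V_\pm)-w_\pm^*$. By (7) with $s=0$, both $\alpha_++\alpha_-$ and $\alpha_+Z_+^*+\alpha_-Z_-^*$ are $O(\varepsilon)$. So each $\alpha_\pm$ is $O(\varepsilon)$.

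Case (c) of (8) is proved in Appendix B. ∎

### A.4. Proof of Proposition 4.4

(i) Choose an interior triple $(c,\bar B,\bar A)$ with $\bar B$ of rank $r$. If $M_K$ is singular, take an $r\times d$ matrix $E\ne0$ with $EM_K=0$. Otherwise $r\ge2$, and we take $E=\Omega\bar B^\top M_K^{-1}$ with $\Omega\ne0$ skew-symmetric.

In both cases $\bar BE\ne0$ and $\bar BEM_K$ is skew-symmetric. For small $t$, the updates $\bar B(\bar A\pm tE)$ are admissible, and neither their gate nor their average depends on $t$. Give them equal weights as in (2), and add $L-2$ other atoms. Two values of $t$ then give distinct measures with the same data law. As in Appendix A.1, no estimator can approach both.

(ii) Let $G_*=\delta_{uv^\top}$ come from an interior triple with $u\neq0$. Let $a_1,a_2,a_3$ be unit vectors summing to zero, and let $G_t$ be uniform on the matrices $u(v+ta_i)^\top$. Then $\mathcal D_2(G_t,G_*)=t^2\|u\|^2$, whereas
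$$
f_{G_t}(x)-f_{G_*}(x)=tu\,\frac{\sum_i(a_i^\top x)\,e^{t(u^\top x)(a_i^\top M_Kx)}}{\sum_ie^{t(u^\top x)(a_i^\top M_Kx)}}=O(t^3).
$$
The last bound holds because $\sum_ia_i=0$, $\sum_ia_ia_i^\top=\frac32I$ and $x^\top M_Kx=0$. ∎

## B. Extension to Other Key Matrices

We prove (8) in case (c), with $V_j$ the Voronoi regions of the $Z_j^*$. The results for $M_K=I$ do not use this appendix. Write $M=M_K$ and $q_j=q_{Z_j^*}$, and note that $M$ is invertible.

**Step 1 - Localization.** Suppose $\varepsilon=0$. Then all $h_k=\sum_a\lambda_a^kC_ax$ vanish, by Lemma A.1. Merge the terms with equal $\lambda_a$. A Vandermonde determinant gives $C_ax=0$ for generic $x$, so every $C_a=0$.

Thus $\sum_ae^{\lambda_a(x)}C_aMx\equiv0$. This is the function $H_G$ for the identity key and the updates $ZM$, which have rank at most one. Case (a) gives $G=G_*$.

If (8) fails, there is a sequence of measures $G$ with $\varepsilon=o(\rho)$. Since $\rho$ is bounded, compactness and the preceding paragraph give $G\to G_*$. The weights are bounded below, so $\Delta:=Z-Z_j^*$ tends to zero at every fitted atom in $V_j$.

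**Step 2 - Isolating one cell.** After relabeling, there is a nonempty open set $\mathcal O$ on which $q_1(x)>\dots>q_L(x)$ and $(Z_j^*-Z_1^*)x\ne0$ for $j>1$. Let $\eta=G-\beta G_*$, with $\beta$ chosen so that $\eta(V_1)=0$. Put
$$
m_j=\int_{V_j}\Delta\,dG,\qquad\rho_j=|\eta(V_j)|+\|m_j\|+\int_{V_j}\|\Delta\|^2dG .
$$
Since $1-\beta=\sum_j\eta(V_j)$, we have $\rho\le2\sum_j\rho_j$. We reach a contradiction by proving $\rho_j=o(\rho)$, by induction on $j$.

By antisymmetry, $G$ may be replaced by $\eta$ in (3). So for $x\in\mathcal O$ and every polynomial $p$,
$$
\sum_{i,k}w_k^*\int_{V_i}p\big(q_Z(x)+q_k(x)\big)(Z-Z_k^*)x\,d\eta=o(\rho).
$$
A cell with $i<j$ contributes $O(\rho_i)=o(\rho)$, by Taylor's formula.

Among the pairs $(i,k)$ with $i\ge j$, only $(j,1)$ attains the value $\tau=q_j(x)+q_1(x)$. Choose $p$ that agrees with $(t-\tau)^s$ to second order at $\tau$ and has triple zeros at the other values $q_i(x)+q_k(x)$, $i\ge j$. The remainders are $O(\|\Delta\|^3)$ and integrate to $o(\rho)$. Hence
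$$
\int_{V_j}q_\Delta(x)^s\,(Z_j^*-Z_1^*+\Delta)x\,d\eta=o(\rho),\qquad s=0,1,2.\tag{10}
$$

We claim that, for $x\in\mathcal O$,
$$
\int_{V_j}q_\Delta(x)^2dG=o(\rho).\tag{11}
$$
For $j>1$ this follows from (10) with $s=2$. Step 3 proves it for $j=1$, along a subsequence.

Granting (11), we finish the induction. The case $s=0$ of (10), on a basis in $\mathcal O$, gives
$$
\eta(V_j)(Z_j^*-Z_1^*)+m_j=o(\rho).\tag{12}
$$
For $j>1$, the case $s=1$, (11) and Cauchy–Schwarz give $q_{m_j}(x)=o(\rho)$. Taking gates in (12) then yields $\eta(V_j)=o(\rho)$. For $j=1$ this holds by the choice of $\beta$. In both cases, $m_j=o(\rho)$.

Finally, (11) at finitely many points gives $\int_{V_j}\|S_{\Delta M}\|^2dG=o(\rho)$. Applying (9) to $ZM$ and $Z_j^*M$ gives $\int_{V_j}\|\Delta M\|^2dG=o(\rho)$. Thus $\rho_j=o(\rho)$.

**Step 3 - The first cell.** Write $Z_1^*=uv^\top\ne0$. Along a subsequence, $\rho^{-1}\int_{V_1}\Delta\otimes\Delta\,dG$ converges to a positive semidefinite tensor. Let $\Gamma$ be a centered Gaussian matrix with this covariance.

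The rank-one matrices form a smooth manifold near $uv^\top$, and each $\Delta$ is within $O(\|\Delta\|^2)$ of its tangent space. Therefore $\Gamma=ua^\top+bv^\top$, where $(a,b)$ is jointly Gaussian and $b\perp u$.

By (10) with $s=1$, the polynomial $\mathbb E[q_\Gamma(x)\Gamma x]$ vanishes on $\mathcal O$, hence everywhere. Its components along $u$ and orthogonal to $u$ give
$$
\mathbb E[q_\Gamma(x)\,a^\top x]=0,\qquad\mathbb E[q_\Gamma(x)\,b]=0 .
$$
Let $a'=a-\mathbb E[a\mid b]$, with covariance $\Sigma$. The second identity says $\mathbb E[q_\Gamma(x)\mid b]=0$, so $q_\Gamma(x)=(u^\top x)(a'^\top Mx)$. The first then gives $x^\top\Sigma Mx\equiv0$.

It follows that $x^\top\Sigma x$ is constant along the flow $e^{tM}$. This form therefore vanishes on the stable and the unstable subspace of $M$. Since $\Sigma$ is positive semidefinite, it annihilates both subspaces, and by hypothesis they span $\mathbb R^d$. So $\Sigma=0$ and $q_\Gamma=0$, which is (11) for $j=1$. ∎
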